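# When Nuisance Keeps the Mass: Sharp Limits of Sparse Support Grounding for Rare Evidence or Large Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Support Grounding trains multiple instance models with a loss built on unbalanced optimal transport. The loss is meant to keep same-class bag proxies distinct, to build them from evidence, and to give evidence more mass than nuisance. We ask how much of this its minimizers deliver. We use the solver setting of the original main experiments, with uniform priors and equal bags that share all but a fraction $\alpha$ of their instances. Let $S$ be the effective weight of the transport regularizers. Every encoder whose grounding loss is no worse than that of a constant encoder has proxy variance $O(\alpha^{3/4}/S)$. We then consider free embeddings, balanced classes, $\alpha\le1/2$ and small $\alpha^{1/4}/S$. When the sharing parameter exceeds an explicit threshold by a fixed margin, we find all global minimizers. They attain the variance bound and miss all three aims. Same-class proxies coincide exactly, every nuisance instance retains more mass than every evidence instance, and evidence makes up a fraction of about $(\alpha(3-\alpha)/2)^{1/4}$ of each proxy. The threshold is asymptotically sharp, independent of temperature, and always below the default sharing value $0.7$.

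## 1 Introduction

In multiple instance learning (MIL), a bag label may depend on a small fraction of the instances. Kim, Kang and Seo [1] address this setting with *Sparse Support Grounding*. Each bag forms a proxy from its salient instances, and unbalanced optimal transport (UOT) routes instances to proxies. The mass that an instance retains sets its weight in a routing loss.

Their analysis shows that retained mass increases with compatibility. It also shows that, for fixed embeddings and every sharing parameter $\gamma<1$, gradient descent on the proxies escapes non-degenerate same-class collapse. One would like to extend these results to trained embeddings. Does minimizing the loss keep proxies apart, and does it make evidence the more compatible group?

We show that both extensions fail when evidence is rare or bags are large. The grounding loss contains the solver's marginal and entropy penalties, evaluated on the transport plan. In the setting of the main experiments of [1], these penalties are smallest when all embeddings coincide, so they confine the proxies to a small cap of the sphere. Nuisance carries no label information and settles at the center of the cap. Evidence must leave the center to be routed correctly, and it loses mass by doing so.

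**Contributions.** Under the assumptions of Section 3:

- We bound proxy variance and evidence weight for every encoder that does at least as well as a constant encoder. The variance bound extends to independently sampled nuisance.
- For free embeddings, balanced classes, $\alpha\le1/2$ and small $\alpha^{1/4}/S$, we find the threshold in $\gamma$ for exact same-class collapse.
- Above this threshold we determine all global minimizers. They attain the variance bound and reverse the intended mass ordering.

## 2 Related Work

**Class collapse with free features.** The unconstrained features model treats embeddings as optimization variables [2]. Graf et al. [3] showed that supervised contrastive optima collapse each class, and Chen et al. [4] studied how to restore spread. The closest result to our threshold is that of Lee et al. [5]. They give a temperature-dependent collapse condition for a mixture of supervised and self-supervised losses, whose optima always have total variance one. Vock et al. [6] treat general weighted targets. These losses have no transport penalties, mass-dependent weights or shared instances. With those terms, the optimal variance tends to zero and temperature drops out of the threshold.

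**Transport plans inside a loss.** Shi et al. [7] view contrastive learning as inverse transport. Chen et al. [8] add marginal and entropy penalties on an unbalanced plan [9]. Nguyen et al. [10] prove that a multi-marginal inverse transport loss has collapsed minimizers for balanced classes. We know of no earlier description of the minimizers when retained mass weights the loss.

**Entropic shrinkage.** Minimizing an entropic transport cost is known to contract a point cloud [11]. Here the cost term is absent from the loss. The contraction comes from the penalties alone, and it acts on evidence and proxies at different scales.

## 3 The Grounding Objective for Heterogeneous MIL

### 3.1 Problem Setup

There are $M$ labeled bags of $n$ instances, and $N=nM$. Instance $i$ lies in bag $o(i)$, and $b\sim j$ means that bags $b$ and $j$ have the same label. Each bag contains $\alpha n\ge1$ *evidence* instances of its own. The remaining *nuisance* instances form the same list in every bag. The case $\alpha=1$ covers arbitrary data.

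A *configuration* consists of unit embeddings $h_i\in\mathbb R^d$, equal on copies of a nuisance instance, and unit proxies

$$p_b\ \propto\sum_{i:\,o(i)=b}\theta_ih_i,\qquad \theta_i\ge0,\qquad \sum_{i:\,o(i)=b}\theta_i=1 .$$

In [1], the share $\theta_i$ is proportional to the entmax weight times the norm of the raw embedding. Every encoder and scorer therefore gives a configuration. A *minimizer* minimizes over all configurations.

We write $\mathbb E$ for a uniform average over indices, $\mathbb E_j$ for an average over $j$ only, and $\mathbb E_{\rm ev},\mathbb E_{\rm nu}$ for averages over evidence and nuisance. Let $\bar p$ be the mean proxy and $\bar p_{[b]}$ the mean proxy of the class of $b$. The total and within-class variances are

$$V=\mathbb E_b|p_b-\bar p|^2,\qquad W=\mathbb E_b|p_b-\bar p_{[b]}|^2 .$$

### 3.2 Transport and Training Objective

The main experiments of [1] all set $\rho_{\rm src}=\rho_{\rm tgt}=\varepsilon$, and so do we. Put $D_{ij}=(1-h_i^\top p_j)/\varepsilon$. For uniform priors $\mu,\nu>0$, the plan $\pi\ge0$ minimizes $\sum_{ij}D_{ij}\pi_{ij}+\mathcal R(\pi)$, where

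$$\mathcal R(\pi)=\mathrm{GKL}(\pi\mathbf 1\|\mu\mathbf 1)+\mathrm{GKL}(\pi^\top\mathbf 1\|\nu\mathbf 1)+\sum_{ij}\pi_{ij}(\log\pi_{ij}-1)$$

and $\mathrm{GKL}(a\|a')=\sum_k[a_k\log(a_k/a_k')-a_k+a_k']$.

The retained mass is $m_i=\sum_j\pi_{ij}$. The weight $w_i$ is $\exp(m_i)$ divided by the mean of $\exp(m_k)$ over the bag of $i$. If the class of $b$ has $K_b$ bags, the self-anchored target is

$$T_{bj}=\frac{\mathbf 1\{j=b\}+\gamma\,\mathbf 1\{j\sim b,\ j\ne b\}}{1+(K_b-1)\gamma},\qquad \gamma\in[0,1].$$

The grounding loss is

$$\mathcal L_{\rm grnd}=\mathbb E_i\big[w_i\,\mathrm{KL}(T_{o(i)\cdot}\,\|\,\pi_{i\cdot}/m_i)\big]+\omega\,\mathcal R(\pi).$$

The objective stated in [1] has $\omega=1$. We allow any $\omega>0$ in order to cover other normalizations. Let $F$ be $\mathcal L_{\rm grnd}$ minus its value at $D=0$. Thus $F\le0$ means that a configuration does at least as well as a constant encoder.

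### 3.3 Effective Regularization Strength

Define

$$\pi_0=\Big(\frac{\mu\nu}{NM}\Big)^{1/3},\qquad m_0=M\pi_0,\qquad S=\omega NM\pi_0,\qquad \delta=\frac{\alpha^{1/4}}{S}.$$

Here $\pi_0$ is the plan entry at zero cost. We fix $M$ and $\varepsilon$, and assume $S\ge S_{\min}>0$ and $m_0\le m_{\max}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $M,\varepsilon,S_{\min},m_{\max}$ and, where it appears, a margin $\eta$. They do not depend on $n,d,\alpha,\gamma$ or $S$.

## 4 From Regularization to Reversed Influence

### 4.1 No Encoder Gains Much by Separating the Proxies

**Theorem 1 (Bounds for every encoder).** *For any labels, $\gamma\in[0,1]$ and $\alpha\in(0,1]$, every configuration with $F\le0$ satisfies:*

1. *$V\lesssim\alpha^{3/4}/S$ and $-F\lesssim\alpha^{3/2}/S$.*
2. *$|\mathbb E_{\rm ev}w_i-1|\lesssim\delta$.*
3. *If $\mathbb E_{\rm ev}m_i\ge\mathbb E\,m_i$, then $V\lesssim\alpha/S$ and $-F\lesssim\alpha^2/S$.*

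By part 2, evidence receives a fraction $\alpha(1+O(\delta))$ of the routing weight. For small $\delta$, this is essentially what uniform weights would give it.

The variance bound does not need exact sharing.

**Corollary 1 (Independent nuisance).** *Fix an encoder, and draw all nuisance instances independently from one distribution. The proxies may depend on the sample. If the expectation of $F$ is at most $0$, then the expectation of $V$ is $O\big(\alpha^{3/4}/S+(S\sqrt n)^{-1/2}\big)$.*

### 4.2 Minimizers Collapse Classes and Favor Nuisance

**Assumption 1.** *There are $C\ge2$ classes with $K\ge2$ bags each, $d\ge C+1$, and $\alpha\le1/2$.*

Define

$$\kappa=\sqrt{\frac{3-\alpha}2},\qquad \Lambda=\frac{\kappa+\sqrt\alpha}{6}+\frac{\sqrt\alpha}{C-1},\qquad t=\Big(\frac{\alpha(3-\alpha)}2\Big)^{1/4},$$

$$\gamma_*=\frac{6\sqrt\alpha}{6\sqrt\alpha+(M-K)(\kappa+\sqrt\alpha)} .$$

Let $e_0$ be a unit vector. Let $e_1,\dots,e_C\perp e_0$ be unit vectors with pairwise inner products $-1/(C-1)$. The *star* with angles $(\chi,\psi)$ is given by

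$$\begin{aligned}h_i&=e_0&&\text{for nuisance},\\ h_i&=\cos\chi\,e_0+\sin\chi\,e_c&&\text{for evidence of class }c,\\ p_b&=\cos\psi\,e_0+\sin\psi\,e_c&&\text{for bags of class }c.\end{aligned}$$

**Theorem 2 (Global minimizers).** *Under Assumption 1, for every $\eta>0$ there is $\delta_0>0$ such that the following holds whenever $\delta\le\delta_0$.*

*(a) Let $\gamma\ge\gamma_*+\eta$. There are angles $0<\psi<\chi<\pi/2$ such that the minimizers are exactly the stars with these angles. In particular, $W=0$. Up to factors $1+O(\sqrt\delta)$,*

$$V=\frac{\varepsilon\sqrt\kappa}{\Lambda}\,\frac{\alpha^{3/4}}S,\qquad F=-\frac{\alpha^{3/2}}{2\Lambda S},\qquad \log\frac{m_{\rm nu}}{m_{\rm ev}}=\frac{\delta}{4\Lambda\sqrt\kappa},\qquad \theta_{\rm ev}=t. \tag{1}$$

*Here $m_{\rm nu}$ and $m_{\rm ev}$ are the common masses of nuisance and evidence instances, and $\theta_{\rm ev}$ is the total share of evidence in any proxy.*

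*(b) Let $\gamma\le\gamma_*-\eta$. Then no configuration with $W=0$ is a minimizer.*

Both bounds in Theorem 1(1) are therefore sharp in $\alpha$ and $S$.

The exponents have a simple explanation. If evidence and proxies lie at squared distances of order $u$ and $v$ from the nuisance, routing gains about $\alpha\sqrt{uv}$ and regularization costs about $S(\alpha u^2+v^2)$. These balance at $u\asymp\alpha^{1/4}/S$ and $v\asymp\alpha^{3/4}/S$. The main work is to prove exact optimality, uniformly in the bag size, when $S$ is too small to dominate the nonconvexity of the weights.

### 4.3 The Conclusions Extend Beyond Exact Minimization

For rare evidence, no choice of $\gamma$ restores the intended mass ordering.

**Corollary 2 (Every sharing parameter).** *Under Assumption 1, there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and all $\gamma\in[0,1]$, every configuration with $F\le\frac12\inf F$ has $\mathbb E_{\rm ev}m_i<\mathbb E_{\rm nu}m_i$.*

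**Corollary 3 (Bag loss and gradient flow).** *In the setting of Theorem 2(a), let raw embeddings and salience scores be free parameters.*

1. *Add the bag cross-entropy of an unpenalized linear classifier on the softmax attention summary. Along every minimizing sequence of $\mathcal L_{\rm bag}+\lambda_{\rm grnd}\mathcal L_{\rm grnd}$, with $\lambda_{\rm grnd}>0$, the vectors $(h,p)$ approach the set of optimal stars.*
2. *Gradient flow on $\mathcal L_{\rm grnd}$ converges to an optimal star from a nonempty open set of initializations.*

This is consistent with [1, Theorem 5], which fixes the embeddings and excludes degenerate collapse. Remark 11 there notes that identical same-class bags are degenerate. Theorem 2 shows that optimization makes their embeddings identical.

## 5 Evaluation of the Constants

The following normalizations all satisfy the assumptions of Section 3.3.

| Priors $(\mu,\nu)$ | $\omega$ | $m_0$ | $S$ | $\delta\to0$ when |
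|---|---|---|---|---|
| $(1,\,n)$ | $1$ | $M^{1/3}$ | $nM^{4/3}$ | $n\to\infty$ |
| $(1/N,\,1/M)$ | $1$ | $M^{1/3}N^{-2/3}$ | $(NM)^{1/3}$ | $n\to\infty$ |
| $(1,\,n)$ | $1/N$ | $M^{1/3}$ | $M^{1/3}$ | $\alpha\to0$ |

The last row shows that averaging the regularizers over instances does not remove the effect for rare evidence.

Assumption 1 gives $M-K\ge2$ and $\kappa/\sqrt\alpha\ge\sqrt{5/2}$. Hence $\gamma_*<0.54$, which is below the default $\gamma=0.7$ of [1]. For twenty bags in five balanced classes and $\alpha=0.05$, we get $\gamma_*\approx0.055$ and $t\approx0.52$.

## 6 Conclusion

In the regime studied here, the transport penalties determine the optimal geometry of Sparse Support Grounding. They limit proxy variance to order $\alpha^{3/4}/S$, merge same-class proxies above an explicit threshold, and give nuisance the larger mass. A guarantee that trained evidence dominates must therefore use more than minimization of this objective.

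## 7 Limitations

The constant $\delta_0$ is not explicit, so we do not claim that the experiments of [1] lie in our regime. Those experiments use stopped gradients and finite training, and they report larger mass on evidence. Our results concern the stated objective and do not bound accuracy: the optimal stars are linearly separable. Theorem 2 needs balanced classes, shared nuisance and free embeddings. We do not treat unequal solver parameters or describe the minimizers below the threshold.

## A Appendix Roadmap and Scope

Appendix B gives estimates that are uniform in the bag size. Appendix C proves Theorem 1 and Corollary 1. Appendix D finds the best star and a sum-of-squares certificate for it. Appendix E proves Theorem 2 and Corollaries 2 and 3.

Inner products and norms are normalized: $\langle A,A'\rangle=\mathbb E[A_{ij}A'_{ij}]$, $\|A\|_q=(\mathbb E|A_{ij}|^q)^{1/q}$ and $\|A\|=\|A\|_2$. Quantities indexed only by $i$ or $j$ are viewed as matrices. Let $\mathcal B=\{D:\|D\|_\infty\le4/\varepsilon\}$, with negative entries allowed. Let $\mathcal S$ be the space of matrices whose rows agree on copies of a nuisance instance.

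No lower bound below uses the relation between $p_b$ and the shares $\theta_i$. All of them hold for arbitrary unit proxies.

## B Mathematical Prerequisites

### B.1 Regularity uniform in the bag size

For every real matrix $D$, the plan is unique and positive. Write $\pi=\pi_0x$, $r_i=\mathbb E_jx_{ij}$ and $s_j=\mathbb E_ix_{ij}$, so that $m_i=m_0r_i$. The optimality condition is

$$x_{ij}\,r_i\,s_j=\exp(-D_{ij}),\qquad\text{and hence}\qquad r_i^2=\mathbb E_j[\exp(-D_{ij})/s_j]. \tag{2}$$

At $D=0$ we have $x=1$ and $\nabla\mathcal R=0$. With $\phi(a)=a\log a-a+1$, it follows that

$$F=f+SR,\qquad R=\mathbb E[\phi(x)+\phi(r)+\phi(s)],\qquad f=\mathbb E[w_i\ell_i],\qquad \ell_i=-\sum_jT_{o(i)j}\log\frac{x_{ij}}{r_i}.$$

The next lemma quantifies the implicit function argument of [1, Lemma 4].

**Lemma 1 (Uniform regularity).** *On $\mathcal B$:*

*(a) $x,r,s,w\asymp1$, $\ \|r-1\|+\|s-1\|+\|w-1\|\lesssim\|D\|$, and $R(D)\gtrsim\|D\|^2$.*

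*(b) For $\Phi\in\{f,R\}$, $1\le k\le3$ and $\sum_l1/q_l=1$, we have $|d^k\Phi[A_1,\dots,A_k]|\lesssim\prod_l\|A_l\|_{q_l}$.*

*(c) $\nabla R(0)=0$ and $\nabla^2R(0)=(I+P_0+P_0')^{-1}$, where $P_0$ and $P_0'$ take row and column means.*

*Proof.* By (2), $2\|\log r\|_\infty\le\|D\|_\infty+\|\log s\|_\infty$. The same holds with $r$ and $s$ exchanged. Both norms are therefore at most $\|D\|_\infty$, and $x,r,s,w\asymp1$. On this range $\phi(a)\gtrsim(\log a)^2$, so (2) gives $R\gtrsim\|D\|^2$.

Call a bounded smooth map $\Psi$ *tame* if $\|d^k\Psi[A_1,\dots,A_k]\|_q\lesssim\prod_l\|A_l\|_{q_l}$ whenever $1\le k\le3$ and $1/q=\sum_l1/q_l\le1$. Averaging over rows, columns or bags is tame. By Hölder's inequality, so is applying a smooth function entrywise on a fixed compact range. Products and compositions of tame maps are tame. With $\xi=\log x$, the map $\xi\mapsto-D=\xi+\log r+\log s$ is thus tame.

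Its differential is $I+P+P'$, where $P$ and $P'$ are the conditional expectations given the row and given the column, under the probability proportional to $x$. If $(I+P+P')U=A$, then

$$2PU+PP'U=PA,\qquad 2P'U+P'PU=P'A .$$

Conditional expectations contract every $L^q$ norm of this probability. So $PU$ and $P'U$ have norm at most that of $A$, and $U$ has at most three times that norm. These norms are equivalent to $\|\cdot\|_q$ because $x\asymp1$.

The higher derivatives of $D\mapsto\xi$ are finite sums of compositions of $(I+P+P')^{-1}$ with derivatives of $\xi\mapsto D$. Hence $D\mapsto\xi$ is tame, and so are $r,s,w,f,R$. This proves (b) and the rest of (a).

Finally, to leading order at $0$, we have $R=\frac12\langle\xi,(I+P_0+P_0')\xi\rangle$ and $D=-(I+P_0+P_0')\xi$. This gives (c). □

### B.2 The routing term

Define the linear functionals $y_i(D)=\sum_j(T_{o(i)j}-1/M)D_{ij}$.

**Lemma 2 (Routing lower bound).** *For $D\in\mathcal B$, we have $f(D)\ge\mathbb E[w_iy_i]$ and $df(0)[D]=\mathbb E\,y_i$. If also $D\in\mathcal S$, then*

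$$\mathbb E[\mathbf 1_{\rm nu}y_i]=0,\qquad |\mathbb E[\mathbf 1_{\rm nu}w_iy_i]|\lesssim\min\{\alpha\|D\|,\ \sqrt\alpha\,\|D\|^2\}.$$

*Proof.* By (2),

$$\ell_i=y_i+\sum_j(T_{o(i)j}-1/M)\log s_j-\mathbb E_j\log(x_{ij}/r_i).$$

The middle term depends only on the bag. It contributes nothing to $f$, because $w$ has mean one in each bag and $T$ is doubly stochastic. The last term, with its sign, is nonnegative by Jensen's inequality. It vanishes at $D=0$, so its derivative vanishes there too. This proves the first two claims.

For $D\in\mathcal S$, the $M$ copies of a nuisance instance have the same $r_i$, and their values $y_i$ sum to zero. Write $w_i=\exp(m_0r_i)/\Omega_{o(i)}$, and put

$$\Omega_0=(1-\alpha)\,\mathbb E_{\rm nu}\exp(m_0r_i)+\alpha\exp(m_0).$$

If every $\Omega_b$ is replaced by $\Omega_0$, the weighted nuisance sum vanishes. Moreover,

$$|\Omega_b-\Omega_0|\lesssim\alpha\,\mathbb E_{\rm ev}|r_i-1|\lesssim\min\{\alpha,\sqrt\alpha\|D\|\}.$$

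The claim follows because $\mathbb E|y_i|\lesssim\|D\|$. □

## C Bounds for Every Encoder

**Proof of Theorem 1.** Put $X=\|D\|$ and $\bar D_i=\mathbb E_jD_{ij}$. Since $D_{ij}=|h_i-p_j|^2/(2\varepsilon)$, we have $V\le2\varepsilon\bar D_i$ for every $i$. Thus $V\lesssim X$. Factoring a difference of squares gives

$$|y_i|\le\max_{j,k}|D_{ij}-D_{ik}|\lesssim\sqrt{V\bar D_i}. \tag{3}$$

By Hölder's inequality, $\mathbb E[\mathbf 1_{\rm ev}\bar D_i^{1/2}]\le\alpha^{3/4}X^{1/2}$. Lemmas 1 and 2 now give positive constants $c_1,c_2$ with

$$F\ge c_1SX^2-c_2\alpha^{3/4}X. \tag{4}$$

If $F\le0$, then

$$X\lesssim\alpha^{3/4}/S=\sqrt\alpha\,\delta, \tag{5}$$

and part 1 follows. Part 2 follows from $\mathbb E_{\rm ev}|w_i-1|\le\|w-1\|/\sqrt\alpha$.

For part 3, each $|s_j-1|$ is $O(X)$, since $M$ is fixed. Equation (2) and $0\le D_{ij}\le2/\varepsilon$ give

$$r_i\le(1+r_i^2)/2\le1-c\bar D_i+O(X)$$

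for some $c>0$. By hypothesis, $\mathbb E_{\rm ev}r_i\ge\mathbb E\,r_i\ge1-O(X)$. Hence $\mathbb E_{\rm ev}\bar D_i\lesssim X$. By (3), inequality (4) then holds with $\alpha$ in place of $\alpha^{3/4}$. □

**Proof of Corollary 1.** Only the nuisance estimate in Lemma 2 used sharing. For an instance of bag $b$ with embedding $g$, both $\exp(m_0r)$ and $\exp(m_0r)y$ are fixed $O(1)$-Lipschitz functions of

$$\Xi(g)=(g^\top p_1,\dots,g^\top p_M,s_1,\dots,s_M).$$

For an $L$-Lipschitz function $\Phi$ and independent random signs, Maurer's inequality [12] bounds the expectation of $\sup_\Xi\sum_i\epsilon_i\Phi(\Xi(g_i))$ by $\sqrt2L$ times that of $\sup_\Xi\sum_{i,k}\epsilon_{ik}\Xi_k(g_i)$. Over unit $p_j$ and $s_j\asymp1$, the latter is $O(\sqrt n)$.

Let $\zeta$ be $1/n$ times the largest deviation of any of these within-bag nuisance sums from its mean, uniformly over $p$ and $s$. By symmetrization, $\zeta$ has expectation $O(n^{-1/2})$.

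Now repeat the proof of Lemma 2 with the population mean in $\Omega_0$. We have $|\Omega_b-\Omega_0|\lesssim\alpha+\zeta$, and the population means of $\exp(m_0r)y$ cancel across bags. So the nuisance term is $O(\alpha X+\zeta)$, and (4) holds with an extra term $-O(\zeta)$. Take expectations, apply Jensen's inequality to $X^2$, and solve the quadratic inequality. □

## D The Optimal Star

Assumption 1 holds from now on, and $\delta$ is small.

### D.1 Angles and masses

Let $\sigma_{ij}=1$ if $o(i)\sim j$, and $\sigma_{ij}=-1/(C-1)$ otherwise. A star has costs $D=v+\mathbf 1_{\rm ev}(u-z\sigma)$, where

$$v=\frac{1-\cos\psi}\varepsilon,\qquad u=\frac{\cos\psi\,(1-\cos\chi)}\varepsilon,\qquad z=\frac{\sin\chi\sin\psi}\varepsilon .$$

Whenever $W=0$, same-class columns of $x$ agree, so $F$ does not depend on $\gamma$. Choose $(\chi,\psi)\in[0,\pi/2]^2$ to minimize $F$ among stars, and call the resulting cost matrix $D^*$.

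**Lemma 3 (Best star).** *This star has $\|D^*\|_\infty\lesssim\delta$, $\ 0<\psi<\chi\lesssim\sqrt\delta$, and*

$$\frac{\sin\psi}{\sin\chi}=t\,(1+O(\sqrt\delta)),\qquad Sz=\frac{\sqrt\alpha}{\Lambda}\,(1+O(\sqrt\delta)).$$

*It is a configuration, and it satisfies (1).*

*Proof.* The star $(0,0)$ has $F=0$, so (5) applies to $D^*$. It gives $v\lesssim\sqrt\alpha\,\delta$ and $u\lesssim\delta$. Write

$$u=\delta\hat u,\qquad v=\sqrt\alpha\,\delta\hat v,\qquad z=\alpha^{1/4}\delta\hat z .$$

Consider any star with $\hat u,\hat v=O(1)$. It has $\hat z=2\sqrt{\hat u\hat v}\,(1+O(\delta))$, $\|D\|_\infty\lesssim\delta$ and $\|D\|\lesssim\sqrt\alpha\,\delta$.

By symmetry, $s_j$ is constant. So $\ell_i=0$ on nuisance and $\ell_i=k(z)-z$ on evidence, where $k(z)=\log\mathbb E_j\exp(z\sigma_{ij})=O(z^2)$. Hence $f=-\alpha z(1+O(\delta))$.

The decomposition

$$D=(\alpha u+v)+u(\mathbf 1_{\rm ev}-\alpha)-z\mathbf 1_{\rm ev}\sigma \tag{6}$$

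has three orthogonal parts. They are eigenvectors of $\nabla^2R(0)$ with eigenvalues $\frac13,\frac12,1$. By Lemma 1,

$$R=\frac{(\alpha u+v)^2}6+\frac{\alpha(1-\alpha)u^2}4+\frac{\alpha z^2}{2(C-1)}+O(\alpha\delta^3).$$

Completing squares gives

$$\frac{S}{\alpha^{3/2}}F=\frac16(\hat v-\kappa\hat u)^2+\frac\Lambda2\Big(\hat z-\frac1\Lambda\Big)^2-\frac1{2\Lambda}+O(\delta).$$

Compare with the star having $\hat u=1/(2\Lambda\sqrt\kappa)$ and $\hat v=\sqrt\kappa/(2\Lambda)$. Since $\kappa,\Lambda\asymp1$, the best star has these values up to $O(\sqrt\delta)$. This gives the claims for $F$, $Sz$, $V=\sin^2\psi$ and the ratio of sines. Since $t^4\le5/8$, we have $\psi<\chi$.

By (2), $\log(m_{\rm nu}/m_{\rm ev})=(u-k(z))/2$, which gives the mass formula. Finally, for evidence $h_i$ in bag $b$,

$$\sin\chi\;p_b=\sin\psi\;h_i+\sin(\chi-\psi)\;e_0 .$$

So the star is a configuration. As $h_i$ and $e_0$ are linearly independent, its evidence share must be $\sin\psi/(\sin\psi+\sin(\chi-\psi))=t(1+O(\sqrt\delta))$. □

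### D.2 A sum-of-squares certificate

Let $G$ be the gradient at $D^*$ of $F$ restricted to $\mathcal S$. By symmetry, $G$ equals a constant $a_3$ on nuisance rows. On evidence rows it agrees with the unrestricted gradient and has the form

$$G_{ij}=a_0+a_1(C-1)\sigma_{ij}+a_2\big(M\mathbf 1\{j=o(i)\}-C\mathbf 1\{j\sim o(i)\}\big).$$

Put

$$\Delta(\gamma)=\frac{1-\gamma}{1+(K-1)\gamma},\qquad \tau=\cos\psi,\qquad \lambda=a_1\frac{\sin\psi}{\sin\chi}.$$

For any embeddings and unit proxies, define

$$A_b=a_0\bar p+a_1(\bar p_{[b]}-\bar p)+a_2(p_b-\bar p_{[b]}),$$

$$H=\mathbb E_{\rm ev}|\lambda h_i-A_{o(i)}|^2,\qquad \Gamma=\mathbb E_{\rm nu}|\tau h_i-\bar p|^2 .$$

**Lemma 4 (Certificate).** *We have $a_1=\Delta(\gamma_*)+O(\sqrt\delta)\asymp1$, $\ a_2=\Delta(\gamma)+O(\delta)$, $\ a_0\asymp\lambda\asymp\alpha^{1/4}$, and $a_1^2-a_0^2\gtrsim1$. At the best star, $A_{o(i)}=\lambda h_i$ on evidence. For all embeddings and unit proxies,*

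$$\langle G,D-D^*\rangle=\frac{\alpha}{2\varepsilon\lambda}\Big[H+(a_1^2-a_0^2)\,\Gamma+(a_1^2-a_2^2)\,W\Big]. \tag{7}$$

*Proof. Step 1: coefficients.* Apply Lemma 1(b) with exponents $(1,\infty)$ and $(1,\infty,\infty)$. On evidence rows, entrywise,

$$G=\nabla f(0)+S\,\nabla^2R(0)D^*+O(\delta+S\delta^2), \tag{8}$$

and $S\delta^2\le\delta$. The matrix $\nabla f(0)=(MT_{o(i)j}-1)$ has coefficients $(0,1,\Delta(\gamma))$. By (6), $a_2=\Delta(\gamma)+O(\delta)$ and

$$a_1=1-\frac{Sz}{C-1}+O(\delta)=\frac{\kappa+\sqrt\alpha}{6\Lambda}+O(\sqrt\delta).$$

The last fraction equals $\Delta(\gamma_*)$.

*Step 2: stationarity.* Along the family of stars,

$$dF=(1-\alpha)a_3\,dv+\alpha a_0\,d(u+v)-\alpha a_1\,dz .$$

The best angles are interior. Setting the derivatives in $\chi$ and $\psi$ to zero gives

$$a_0\tau=\lambda\cos\chi,\qquad (1-\alpha)a_3=\frac{\alpha\tau}{\lambda}(a_1^2-a_0^2).$$

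The first identity gives $A_{o(i)}=\lambda h_i$ at the star. It also gives $a_0=ta_1(1+O(\sqrt\delta))$, which implies the remaining coefficient bounds.

*Step 3: squares.* On evidence rows, $\mathbb E_j[G_{ij}p_j]=A_{o(i)}$. Let $\doteq$ denote equality up to a constant that does not depend on the embeddings or proxies. Then

$$\begin{aligned}\frac{2\varepsilon\lambda}\alpha\langle G,D\rangle&\doteq-2\lambda\,\mathbb E_{\rm ev}[h_i^\top A_{o(i)}]-2\tau(a_1^2-a_0^2)\,\mathbb E_{\rm nu}[h_i^\top\bar p]\\&\doteq H-\mathbb E_b|A_b|^2+(a_1^2-a_0^2)(\Gamma-|\bar p|^2).\end{aligned}$$

The three parts of $A_b$ are orthogonal on average over $b$, and the proxies are unit vectors. Therefore

$$\mathbb E_b|A_b|^2=a_0^2|\bar p|^2+a_1^2(1-|\bar p|^2-W)+a_2^2W .$$

Substitution gives (7) up to a constant. That constant is zero, since $H=\Gamma=W=0$ at the best star. □

## E Global Optimality

### E.1 A tangent inequality

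For any embeddings and unit proxies, put $Z=D-D^*$ and $Y^2=\mathbb E_{\rm ev}[y_i(Z)^2]$.

**Lemma 5 (Tangent inequality).** *There are constants $c,c'>0$ such that*

$$F(D)-F(D^*)\ge\langle G,Z\rangle+cS\|Z\|^2-c'\sqrt\alpha\,Y\|Z\|. \tag{9}$$

*Proof.* For $\Phi\in\{f,R\}$, let

$$\mathcal E_\Phi(Q)=\Phi(Q+Z)-\Phi(Q)-d\Phi(Q)[Z]=\int_0^1(1-\vartheta)\,d^2\Phi(Q+\vartheta Z)[Z,Z]\,d\vartheta .$$

All matrices $\vartheta'D^*+\vartheta Z$ with $\vartheta,\vartheta'\in[0,1]$ lie in $\mathcal B$. Lemma 1(b) with exponents $(2,2,\infty)$ therefore gives

$$|\mathcal E_\Phi(D^*)-\mathcal E_\Phi(0)|\lesssim\delta\|Z\|^2 .$$

At the origin, $\mathcal E_R(0)=R(Z)\gtrsim\|Z\|^2$. Apply Lemma 2 to $Z\in\mathcal B\cap\mathcal S$, and use Cauchy–Schwarz on the evidence rows:

$$\mathcal E_f(0)\ge\mathbb E[(w_i(Z)-1)\,y_i(Z)]\ge-O\big(\sqrt\alpha\|Z\|^2+\sqrt\alpha\,Y\|Z\|\big).$$

The errors in the coefficient of $\|Z\|^2$ total $O(S\delta+\delta+\sqrt\alpha)$. This is $O(S\delta)$, because $S\ge S_{\min}$ and $\sqrt\alpha\le S\delta$. They are absorbed when $\delta$ is small. □

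### E.2 Proof of Theorem 2(a)

Since $\Delta'\le-1/K$, Lemma 4 gives $a_1^2-a_2^2\gtrsim1$ for small $\delta$. Every coefficient in (7) is then positive. Suppose $F(D)\le F(D^*)$. We show that $Z=0$.

*Step 1: large $S$.* We always have $\sqrt\alpha\,Y\lesssim\|Z\|$. So (9) forces $Z=0$ once $S$ exceeds a constant $S_1$.

*Step 2: first bounds for $S\le S_1$.* Now $\lambda\asymp a_0\asymp\alpha^{1/4}\asymp\delta$. Equations (7) and (9) give

$$\|Z\|\lesssim\delta^2Y,\qquad H+\Gamma+W\lesssim\delta Y^2. \tag{10}$$

Theorem 1 applies to both $D$ and $D^*$. With (3) and the definition of $A_b$, it gives

$$V\lesssim\delta^3,\qquad Y\lesssim\delta^{3/2},\qquad |A_b|\lesssim\delta. \tag{11}$$

We will deduce $Y\lesssim\sqrt\delta\,Y$.

*Step 3: a row identity.* For evidence $i$ in bag $b$, put $J_i=\mathbb E_j[G_{ij}Z_{ij}]$. By (8), $G-\nabla f(0)=O(\delta)$ on evidence rows. So the root mean square of $J_i-y_i(Z)$ over evidence is $O(\delta\|Z\|/\sqrt\alpha)=O(\delta Y)$. Also,

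$$\varepsilon J_i=\lambda-h_i^\top A_b=\frac{|\lambda h_i-A_b|^2}{2\lambda}-\frac{|A_b|^2-\lambda^2}{2\lambda}. \tag{12}$$

By (11), $|\lambda h_i-A_b|\lesssim\lambda$. The first fraction in (12) thus has root mean square $O(\sqrt H)=O(\sqrt\delta\,Y)$.

*Step 4: the nuisance rows control $|A_b|$.* Write

$$A_b=(a_0-a_1)\bar p+a_1\tilde p_b,\qquad \tilde p_b=\bar p_{[b]}+(a_2/a_1)(p_b-\bar p_{[b]}).$$

Here $\tilde p_b=\sum_{j\sim b}\beta_jp_j$, with bounded coefficients summing to one. Hence

$$1-|\tilde p_b|^2=\tfrac12\sum_{j,k}\beta_j\beta_k|p_j-p_k|^2=O(W).$$

Up to $O(W)$, the quantity $|A_b|^2$ is therefore an affine function of the numbers $\bar p^\top p_j$, with bounded coefficients. At the best star these numbers equal $\tau^2$, and $|A_b|=\lambda$. Thus

$$\big||A_b|^2-\lambda^2\big|\lesssim W+\max_j|\bar p^\top p_j-\tau^2| .$$

Let $\bar g=\mathbb E_{\rm nu}h_i$. Since $\alpha\le1/2$, we have $\bar g^\top p_j=\tau+O(\|Z\|)$ for each $j$. Expanding $\Gamma$ then gives $|\bar p|^2=\tau^2+\Gamma+O(\|Z\|)$. We also have $|\bar p-\tau\bar g|^2\le\Gamma$ and

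$$\bar p^\top p_j=|\bar p|^2+(\bar p-\tau\bar g)^\top(p_j-\bar p)+\tau\bar g^\top(p_j-\bar p).$$

Using (10) and (11), we obtain

$$\big||A_b|^2-\lambda^2\big|\lesssim W+\Gamma+\sqrt{\Gamma V}+\|Z\|\lesssim\delta^2Y .$$

The second fraction in (12) is thus $O(\delta Y)$. With Step 3, this gives $Y\lesssim\sqrt\delta\,Y$. For small $\delta$ we conclude that $Y=0$, and (10) gives $Z=0$.

*Step 5: equality.* In both cases $Z=0$, so (7) gives $H=\Gamma=W=0$.

- From $\Gamma=0$, every nuisance embedding equals $e_0:=\bar p/\tau$.
- The nuisance rows of $Z=0$, together with $W=0$, give $p_b=\cos\psi\,e_0+\sin\psi\,e_c$ for unit vectors $e_c\perp e_0$.
- From $H=0$, evidence of class $c$ equals $\cos\chi\,e_0+\sin\chi\,e_c$.
- The evidence rows of $Z=0$ give $e_c^\top e_{c'}=-1/(C-1)$ for $c\ne c'$.

So the minimizers are exactly the stars with angles $(\chi,\psi)$, and Lemma 3 gives (1). □

### E.3 Proof of Theorem 2(b)

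On configurations with $W=0$, the function $F$ does not depend on $\gamma$. Since $\gamma_*<0.54$, part (a) applies at $\gamma=1$. Hence all such configurations have $F\ge F(D^*)$, and it suffices to improve on the best star.

For $\gamma\le\gamma_*-\eta$ and small $\delta$, Lemma 4 gives $a_2>a_1>0$. As $d\ge C+1$, there is a unit vector $e'$ orthogonal to $e_0,\dots,e_C$. In two bags of class 1, replace $e_1$ by $\cos\vartheta\,e_1\pm\sin\vartheta\,e'$, in both the evidence and the proxy. The result is again a configuration.

Let $\vartheta\to0$ with all other parameters fixed. Then $\|Z\|=O(\vartheta^2)$ and $\Gamma=O(\vartheta^4)$. Since $\lambda\sin\chi=a_1\sin\psi$,

$$W=\tfrac2M\vartheta^2\sin^2\psi+o(\vartheta^2),\qquad H=(a_1-a_2)^2W+o(\vartheta^2).$$

By (7),

$$F(D)-F(D^*)=\frac{\alpha}{\varepsilon\lambda}\,a_1(a_1-a_2)\,W+o(\vartheta^2),$$

which is negative for small $\vartheta\ne0$. □

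### E.4 Proofs of the remaining corollaries

**Proof of Corollary 2.** Small $\alpha$ makes $\delta\le\alpha^{1/4}/S_{\min}$ small. Lemma 3 then gives $-\inf F\gtrsim\alpha^{3/2}/S$ for every $\gamma$. If $F\le0$ and $\mathbb E_{\rm ev}m_i\ge\mathbb E_{\rm nu}m_i$, Theorem 1(3) gives $-F\lesssim\alpha^2/S$. For small $\alpha$, this is incompatible with $F\le\frac12\inf F$. □

**Proof of Corollary 3.** Entmax attains every strictly positive probability vector. An optimal star is therefore realized by unit raw embeddings, with one score for evidence and one for nuisance.

For part 1, the attention summary of a class-$c$ bag is then $ae_0+a'e_c$ with $a'>0$. Classifier rows $Le_c$ drive the bag loss to zero as $L\to\infty$. Hence $F\to\min F$ along every minimizing sequence of the full loss. Appendix E.2 identifies the minimizers within the compact set of all unit embeddings and proxies, so the claim follows.

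For part 2, all entmax weights are positive at these parameters, so $F$ is real analytic nearby. The Łojasiewicz gradient inequality (see [13]) gives a neighborhood on which

$$|\nabla F|\ge c\,(F-\min F)^{\varrho}$$

for some $c>0$ and $\varrho\in(0,1)$. While a gradient trajectory stays in this neighborhood, its length is at most $(F_{\rm init}-\min F)^{1-\varrho}/(c(1-\varrho))$. A trajectory that starts close enough therefore never leaves, and it converges to a critical point. By the same inequality, that point is a global minimizer. □
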